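# The Exact Price of a Prior: Minimax-Optimal Coherence Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

How much accuracy can a pretrained prior guarantee? Qiu et al. (2026) answer with an asymptotic lower bound for description-length regularization, valid for very small failure probability $\delta$ and not known to be tight. We determine the optimal worst-case guarantee over all learners. Suppose a mixture of policies has accuracy $a$ and KL divergence $K$ from the prior. With $N$ labels, the accuracy that must be given up is

$$(1+o(1))\sqrt{2v(a)/N}\,\Big(\sqrt K+\sqrt{\ln(1/\delta)}\Big)$$

whenever $\delta\le\frac12$, $K\to\infty$ and $K+\ln(1/\delta)=o(Nv(a))$. Here $v$ is the piecewise linear interpolation of $x(1-x)$ at $1,\frac12,\frac13,\dots$. An explicit algorithm attains this value without knowing $a$ or $K$, and has a finite-sample guarantee for every $\delta$. Description-length regularization provably does not attain it. We also find the exact optimum when $K$ and $\ln(1/\delta)$ are proportional to $N$.

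## 1 Introduction

Qiu et al. (2026) explain self-improvement in language models as regularization by *coherence*, the log-probability of a whole policy under a pretrained prior $\mathcal P$. Their main result (Theorem 5.5) bounds the accuracy of the regularized policy, and identifies the KL-closest prior as the one that maximizes the bound. They caution that this conclusion depends on how tight the bound is. This paper finds the tight bound.

**The Problem (Competing with a Mixture).** A learner sees $N$ labeled contexts and holds a prior $\mathcal P$ over deterministic policies. It is compared with a distribution $\mathcal Q$ over policies. Write $a$ for the accuracy of $\mathcal Q$, and set

$$K=\mathrm{KL}[\mathcal Q\|\mathcal P],\qquad L=\ln(1/\delta).$$

We ask for the smallest shortfall from $a$ that can be guaranteed with probability $1-\delta$.

**The Solution (Sharp Constants).** The table compares leading terms.

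| Guarantee | Shortfall |
|---|---|
| Qiu et al. (2026), requiring $L\gg \mathrm H[\mathcal Q]+K$ | $\sqrt{2\log_2(1/\delta)/N}$ |
| PAC-Bayes-kl, plus a tail bound for $\mathcal Q$ (ignoring $\ln N$) | $\sqrt{2a(1-a)/N}\,(\sqrt{K+L}+\sqrt L)$ |
| This paper, with a matching lower bound | $\sqrt{2v(a)/N}\,(\sqrt K+\sqrt L)$ |

The entropy $\mathrm H[\mathcal Q]$ can grow linearly with the number of contexts, and it plays no role in our bound. In the regime of the first row, with $1\ll L\ll N$, our shortfall is smaller by a factor of at least $2/\sqrt{\ln 2}\approx2.4$. The gain over the second row approaches $2\sqrt2$ when $a\to1$ and $L\gg K$, which is a factor of eight in labels.

**The Algorithm (Reweighting and Sharpening).** We tilt the prior toward policies that fit the labels, with two modifications. Each sample is weighted by how poorly the learner predicted it, which yields the optimal dependence on $\delta$. Each predictive distribution is slightly sharpened, which replaces $a(1-a)$ by $v(a)$.

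**Contributions.**

1. We prove a finite-sample guarantee for every prior, comparator and confidence level (Theorem 4.3), and show that no learner improves its leading term (Theorem 5.1).
2. We determine the optimal guarantee when $K$ and $L$ are proportional to $N$ (Theorem 5.3).
3. We show that description-length regularization falls short of the optimum in two distinct ways (Proposition 5.5).

## 2 Related Works

**Description Length and PAC-Bayes.** Bounds in terms of description length go back to Blumer et al. (1987). PAC-Bayesian theory already replaces description length by KL divergence at every confidence level (McAllester, 1999; Seeger, 2002; Catoni, 2007), and that step is not ours. Zhu and Srebro (2025) and Zhu et al. (2026) study the worst-case limiting error of particular MDL and PAC-Bayes rules. We optimize over all rules.

**Optimal Agnostic Learning.** Hanneke et al. (2024) show that proper learners are suboptimal when the best error is treated as a parameter. Mathiasen et al. (2026) settle that problem for VC classes up to universal constants, and Li et al. (2026) treat multiclass learning up to logarithms. These works measure complexity by combinatorial dimensions, which we do not. Kontorovich and Pinelis (2019) give exact asymptotic lower bounds for expected excess risk, and Hendel and Feder (2024) study distribution-dependent error exponents. To our knowledge, the exact high-probability minimax value was unknown even for uniform priors on finite classes.

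**Prediction with Expert Advice.** We build on exponential weights (Vovk, 1990; Littlestone and Warmuth, 1994) and online-to-batch averaging (Cesa-Bianchi et al., 2004). The closest earlier result is that of Cesa-Bianchi et al. (1997). For binary labels and a known loss budget, they sharpen the weighted vote and obtain a regret bound that gives our coefficient of $\sqrt K$, in expectation, for $a\ge\frac12$. Brânzei and Peres (2019) treat multiclass prediction with an almost perfect expert. Correcting an online loss by a second-order term to control deviations is due to Wintenberger (2017); see also van der Hoeven et al. (2023). Our sample weights implement such a correction. What we add is the exact joint dependence on $K$ and $L$, the profile $v$ at all accuracies, and adaptation at no first-order cost.

**Information-Theoretic Methods.** Our lower bound adapts the sphere-packing argument for list decoding (Shannon et al., 1967; Haroutunian, 1968). The proof of Theorem 5.3 combines minimax duality with the chain rule for mutual information, in the manner of Russo and Van Roy (2016) and Lattimore and Szepesvári (2019). Breakpoints at $1/k$ also occur in the relation between entropy and error probability (Feder and Merhav, 1994).

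## 3 Defining the Optimal Guarantee

### 3.1 The Learning Problem

We use the model of Qiu et al. (2026). A finite set $\mathcal A$ of behaviors is partitioned into a set $\mathcal S$ of contexts. A *d-policy* $\pi$ selects one behavior $\pi(s)\in s$ in each context. The prior $\mathcal P$ is any distribution over d-policies. Coherence regularization is the case $\mathcal P(\pi)=2^{\chi(\pi)}$, where $\chi$ is coherence.

The samples $y_1,\dots,y_N$ are independent copies of $y=\pi^*(s)$, where $s\sim\mathcal F$ and $\pi^*\sim\mathcal D$ are independent. A behavior determines its context, so $y$ is a full labeled example. We write $\mu_{\mathcal D}$ for its law. A fixed ground truth is the case where $\mathcal D$ is a point mass. Every conditional law of $y$ given $s$ arises from a product distribution $\mathcal D$.

A *stochastic policy* is a map $f:\mathcal A\to[0,1]$ with $\sum_{y\in s}f(y)\le1$ for each $s$. Its accuracy is $\alpha(f)=\mathrm E f(y)$. Missing mass counts as error, so assigning it arbitrarily can only help. A d-policy is identified with its indicator $\pi[y]\in\{0,1\}$. A distribution $\mathcal Q$ has *marginal policy* $y\mapsto\mathrm E_{\pi\sim\mathcal Q}\pi[y]$ and accuracy $\alpha(\mathcal Q)=\mathrm E_{\pi\sim\mathcal Q}\alpha(\pi)$. A learner is a possibly randomized map from samples to stochastic policies.

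Divergences are in nats, and $\mathrm{kl}$ is the divergence between Bernoulli laws.

**Definition 3.1 (Minimax Accuracy).** Let $2\le m\le\infty$. Define $A_m(N,a,K,\delta)$ as the supremum of the numbers $b$ with the following property. For every $(\mathcal A,\mathcal S,\mathcal F,\mathcal P)$ with at most $m$ behaviors per context, some learner satisfies

$$\Pr[\alpha(\hat f)\ge b]\ge1-\delta$$

for every $\mathcal D$ that admits a $\mathcal Q$ with $\alpha(\mathcal Q)\ge a$ and $\mathrm{KL}[\mathcal Q\|\mathcal P]\le K$.

The learner in this definition may depend on $a$, $K$ and $\mathcal F$. In particular, it has unlimited unlabeled data.

### 3.2 The Variance Profile

**Definition 3.2 (Variance Profile).** For an integer $k\ge1$, let

$$c_k(x)=x(1-x)-\Big(x-\frac1{k+1}\Big)\Big(\frac1k-x\Big)=\frac{(k^2-k-1)x+1}{k(k+1)}.$$

Set $v(x)=c_k(x)$ on $[\frac1{k+1},\frac1k]$, and $v(0)=0$.

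The function $v$ is concave and 1-Lipschitz, with $v(\frac12)=\frac14$. Hence $\frac12x(1-x)\le v(x)\le x(1-x)$.

**Example 3.3 (Ties).** Suppose the prior splits evenly among $k$ behaviors, one of which is correct. The correctness of a policy drawn from it has mean $\frac1k$ and variance $\frac1k(1-\frac1k)$. Mixing such contexts traces out $v$. For instance, accuracy $0.9$ arises from 80% unanimous contexts and 20% two-way ties. This gives $v(0.9)=0.05$, whereas $a(1-a)=0.09$. Our results show that ties are the worst case.

## 4 An Algorithm for Optimal Regularization

Fix a *target level* $u\in[0,1]$. Let $c=c_{\lfloor1/u\rfloor}$, or $c(x)=x$ if $u=0$. Put $d(x)=x(1-x)-c(x)$.

**Definition 4.1 (Sharpening).** For a stochastic policy $p$, define

$$(S_\gamma p)(y)=\max\{0,\ p(y)+\gamma d(p(y))\}.$$

**Lemma 4.2 (Sharpening Is Feasible).** If $0\le\gamma\le\frac12$, then $S_\gamma p$ is a stochastic policy.

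*Proof.* The map $\phi(x)=x+\gamma d(x)$ is concave and nondecreasing on $[0,1]$, since $|d'|\le2$. Suppose $S_\gamma p$ is positive on $n\ge1$ behaviors of a context. By Jensen's inequality its mass there is at most $n\phi(1/n)=1+\gamma n\,d(1/n)$. No reciprocal of an integer lies strictly between $\frac1{k+1}$ and $\frac1k$, so $d(1/n)\le0$. This also holds for $u=0$, where $d(x)=-x^2$. ∎

Define step sizes by

$$\Gamma(x)=\min\Big\{\frac1{100},\sqrt{\frac{x}{2Nv(u)}}\Big\},\qquad\gamma=\Gamma(L+1),\qquad\gamma_j=\Gamma(j)\quad(1\le j\le N),$$

with $\Gamma\equiv\frac1{100}$ if $v(u)=0$. The index $j$ is a guess for $K$. Let $\vartheta(x)=\arcsin\sqrt x$ and $\mathcal U=\{u\in[0,1]:\sqrt N\,\vartheta(u)\in\mathbb Z\}$.

**Algorithm 1 (Reweighted and Sharpened Regularization).** The inputs are $\mathcal P$, $\delta$ and the samples. For each $u\in\mathcal U$, run these steps for $t=1,\dots,N$.

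1. For each $j$, let $p_t^j$ be the marginal policy of the distribution proportional to $\mathcal P(\pi)\exp\big(2\gamma_j\sum_{i<t}w_i\pi[y_i]\big)$. Set $r_t^j=S_{\gamma_j}p_t^j$.
2. Let $\bar r_t$ be the average of the $r_t^j$ with weights proportional to $\frac1{j(j+1)}\exp\big(2\gamma_1\sum_{i<t}w_ir_i^j(y_i)\big)$.
3. Set $f_t=S_\gamma\bar r_t$.
4. Read $y_t$ and give it the weight $w_t=1+\gamma(1-2f_t(y_t))$.

Let $\hat f_u=\frac1N\sum_tf_t$ and $\hat b_u=\frac1N\sum_tf_t(y_t)$. Say that $u$ is *reached* if $\hat b_u\ge u$. Level $0$ is always reached. Output $\hat f=\hat f_{\hat u}$, where $\hat u$ is the largest level reached.

**Theorem 4.3 (Accuracy Guarantee).** There is a universal constant $C$ such that the following holds for all $\mathcal P,\mathcal F,\mathcal D,N$ and $\delta\in(0,1)$. With probability at least $1-\delta$, for every $\mathcal Q$ with $a=\alpha(\mathcal Q)$ and $K=\mathrm{KL}[\mathcal Q\|\mathcal P]<\infty$,

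$$\alpha(\hat f)\ \ge\ a-\sqrt{\frac{2v(a)}N}\Big(\sqrt K+\sqrt L+C\ln(2+K)\Big)-C\,\frac{K+L+1}N.\tag{1}$$

*Proof.* See Appendix B. ∎

Qiu et al. take $\mathcal Q$ to be the tempered distribution $\mathcal D^\beta$. With that choice, (1) depends on the prior only through $\mathrm{KL}[\mathcal D^\beta\|\mathcal P]$, and decreases as this divergence grows. Their criterion for choosing a prior therefore applies to Algorithm 1 at every confidence level.

## 5 Optimality Among All Learners

### 5.1 The Leading Term Is Exact

**Theorem 5.1 (Minimax Shortfall).** Consider any sequence of parameters with $a\in(0,1)$, $\delta\le\frac12$, $\liminf ma>1$, $K\to\infty$ and $K+L=o(Nv(a))$. Then

$$a-A_m(N,a,K,\delta)=(1+o(1))\sqrt{\frac{2v(a)}N}\big(\sqrt K+\sqrt L\big).$$

*Proof.* See Appendix C.2. ∎

The ratio $K/L$ is unrestricted, and $a$ may tend to $0$ or $1$. The condition on $m$ says that the comparator beats uniform guessing. In the hard instances the prior is uniform on a finite class, and the comparator is $\lim_{\beta\to\infty}\mathcal D^\beta$.

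### 5.2 The Proportional Regime

When $K$ or $L$ is of order $N$, the last term of (1) is no longer negligible. The optimum is then described by a problem about a single sample.

**Definition 5.2 (Template).** Let $m<\infty$. A *template* is a pair of laws $\nu\ll\mu$ for a triple $(X,U,Y)$, where $X$ takes finitely many values and $U,Y\in[m]$. Define

$$b(\mu)=\sum_x\max_y\mu(X=x,Y=y),\qquad\imath_1=\ln\frac{\nu(U\mid X,Y)}{\mu(U\mid X)},\qquad\imath_2=\ln\frac{\nu(X,U,Y)}{\mu(X,U,Y)},$$

$$\Phi_m(a,R,E)=\inf\big\{b(\mu):\ \mu(U=Y)\ge a,\ \ \mathrm E_\nu\imath_1\le R,\ \ \mathrm E_\nu\imath_2\le E\big\}.$$

One should read $X$ as the context, $U$ as the comparator's answer and $Y$ as the label. The law $\mu$ is the truth, and $\nu$ is what an unlucky sample looks like.

Six values of $X$ suffice. Indeed, fix the conditional laws given $X$ and the ratios $\nu(x)/\mu(x)$. The objective, the three constraints and the mass of $\nu$ are then linear in the marginal $\mu(x)$, so Carathéodory's theorem applies. Thus $\Phi_m$ is a finite-dimensional optimization problem whose size depends only on $m$.

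**Theorem 5.3 (Exact Frontier).** Let $m<\infty$ and $a\in[0,1]$. For all $N$, $K$ and $\delta$,

$$A_m(N,a,K,\delta)\ge\Phi_m(a,K/N,L/N).$$

For all $R,E>0$,

$$\lim_{N\to\infty}A_m(N,a,RN,e^{-EN})=\Phi_m(a,R,E).$$

*Proof.* See Appendix C.3. ∎

**Corollary 5.4 (A Sharp Occam's Razor).** Suppose labels are binary, $\mathcal F$ is known, and a perfect d-policy has prior mass at least $2^{-n}$, for a given $0<n<N$. Some learner has, with probability at least $1-\delta$, error at most

$$\tfrac12\max\{z:\ \mathrm{kl}(n/N\,\|\,z)\le L/N\}.$$

For fixed positive $n/N$ and $L/N$, no smaller value can be guaranteed as $N\to\infty$.

*Proof.* See Appendix C.4. ∎

### 5.3 Description-Length Regularization Is Suboptimal

Qiu et al. analyze the d-policy $\pi_{\mathrm{SRM}}$ that maximizes training accuracy minus

$$\mathrm{reg}(\pi)=\sqrt{\frac{-2\log_2\mathcal P(\pi)+\log_2(e/\delta)}{2N}}.$$

No analysis of this rule can give (1).

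**Proposition 5.5 (Two Separations).**

1. For all $N$, $\delta$ and $\epsilon\in(0,\frac12)$, there is a problem with $\mathcal P=\mathcal D$ and $\alpha(\mathcal D)\ge1-4\epsilon$, in which $\alpha(\pi_{\mathrm{SRM}})\le2\epsilon$ on every sample.
2. Fix $a\in(\frac12,1)$ and let $1\ll L\ll N$. There is a uniform prior on two d-policies for which every rule that returns one of them has, for some $\mathcal D$, the following behavior. The better policy has accuracy $a$, and with probability greater than $\delta$ the rule falls short of it by at least $(2-o(1))\sqrt{2v(a)L/N}$.

*Proof.* See Appendix D. ∎

In the first problem, (1) applies with $K=0$. In the second, (1) gives half the stated shortfall.

## 6 Conclusion

We determined the worst-case accuracy that a prior can guarantee, as a function of comparator accuracy, KL divergence, sample size and confidence. The result supports KL divergence as the measure of a prior's quality. Attaining the optimum requires a different use of the prior than a description-length penalty.

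### Limitations and Future Work

Our optimality is minimax, so particular priors and tasks may allow better guarantees. We do not find the exact value when $K$ stays bounded. Algorithm 1 needs marginals of tilted priors, which may be expensive to compute, and the learner in Theorem 5.3 comes from an existence argument and knows $a$ and $K$. We have not tested the algorithm on language models.

## Appendix A: Frequently Asked Questions

**Can the output be a d-policy?** Yes, when no context is heavy. Draw one behavior from $\hat f$ independently in each context. By Hoeffding's inequality, with probability $1-\delta'$ accuracy drops by at most $\sqrt{\frac12\ln(1/\delta')\sum_s\mathcal F(s)^2}$. For $\delta'=\delta$, this is negligible in (1) when $\mathcal F$ is uniform on many more than $N/v(a)$ contexts.

**Does unlabeled data improve the leading term?** Not in the worst case. Algorithm 1 does not use $\mathcal F$, while the lower bound in Theorem 5.1 holds for learners that know it.

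## Appendix B: Proof of the Accuracy Guarantee

Throughout, $C$ denotes universal constants. We use the Donsker–Varadhan inequality $\mathrm E_{Q}F\le\mathrm{KL}[Q\|P]+\ln\mathrm E_Pe^F$.

Fix $\mathcal Q$. We may assume $K<N$, since (1) is otherwise trivial for $C\ge1$. Put

$$B=K+L+1,\qquad q_t=\mathrm E_{\pi\sim\mathcal Q}\pi[y_t],\qquad\hat a=\frac1N\sum_tq_t.$$

### B.1 Elementary Inequalities

The function $c$ is affine, nonnegative and 1-Lipschitz on $[0,1]$, and $c(u)=v(u)$. Either $c(x)=(1-x)/2$, or $c(x)\ge x/3$ throughout $[0,1]$, as one checks at the endpoints. Therefore

$$x(1-x)\le3c(x),\qquad|d(x)|\le2c(x),\qquad|S_\beta p-p|\le2\beta c(p).\tag{2}$$

**Lemma B.1.** For $x,u\in[0,1]$ and $D=|\vartheta(x)-\vartheta(u)|$,

$$C^{-1}\big(D\sqrt{v(u)}+D^2\big)\le|x-u|\le C\big(D\sqrt{v(u)}+D^2\big),\qquad\big|\sqrt{v(x)}-\sqrt{v(u)}\big|\le\sqrt2D.$$

*Proof.* The quantity $|x-u|$ is the integral of $\sin2z$ between $\vartheta(u)$ and $\vartheta(x)$. At $\vartheta(u)$ the integrand is $2\sqrt{u(1-u)}$, which lies between $2\sqrt{v(u)}$ and $2\sqrt{2v(u)}$. It is 2-Lipschitz, which gives the upper bound.

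The integrand is concave and nonnegative, so the integral is at least $D/2$ times its maximum on the interval. Its value at the midpoint is at least $\sin D\ge D/2$. Together with its value at $\vartheta(u)$, this gives the lower bound.

Finally, $z\mapsto\sqrt{v(\sin^2z)}$ has derivative at most $\sqrt2$ in absolute value, since $|v'|\le1$ and $v(x)\ge x(1-x)/2$. ∎

**Lemma B.2 (Exponential Weights).** Let $0<\beta\le h\le\frac1{100}$, $w_t\in[1-h,1+h]$ and $x_t(i)\in[0,1]$. For a prior $\rho$ on indices $i$, let $\rho_t(i)\propto\rho(i)\exp(2\beta\sum_{l<t}w_lx_l(i))$ and $\bar x_t=\mathrm E_{\rho_t}x_t$. For every distribution $Q$ on indices,

$$\sum_tw_t(\mathrm E_Qx_t-\bar x_t)\le\frac{\mathrm{KL}[Q\|\rho]}{2\beta}+(1+4h)\beta\sum_tw_t\bar x_t(1-\bar x_t).$$

*Proof.* Let $\psi_t(z)=\ln(1-\bar x_t+\bar x_te^z)$. Donsker–Varadhan, telescoping and convexity give

$$2\beta\sum_tw_t\mathrm E_Qx_t-\mathrm{KL}[Q\|\rho]\le\sum_t\ln\mathrm E_{\rho_t}e^{2\beta w_tx_t}\le\sum_t\psi_t(2\beta w_t).$$

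For $z\ge0$ we have $\psi_t''(z)\le\bar x_t(1-\bar x_t)e^z$. Hence $\psi_t(z)\le\bar x_tz+\frac12z^2e^z\bar x_t(1-\bar x_t)$. It remains to note that $w_te^{2\beta w_t}\le e^{3.02h}\le1+4h$. ∎

### B.2 A Deterministic Bound

Fix a level $u$, and define

$$\sigma=\sqrt{Nv(u)/2},\qquad h=\Gamma(B),\qquad g_t=q_t-f_t(y_t),\qquad\Sigma_u=\sum_t(g_t+\gamma g_t^2).$$

The definition of $\Gamma$ gives

$$\frac1{2\Gamma(x)}\le\frac\sigma{\sqrt x}+50,\qquad\Gamma(x)Nv(u)\le\sigma\sqrt x,\qquad h\sigma\le\frac{\sqrt B}2.\tag{3}$$

**Lemma B.3.** On every sample,

$$\Sigma_u\le\sigma\big(2\sqrt K+\sqrt L+C\ln(2+K)\big)+CB+8hN|\hat a-u|.$$

*Proof.* Take $j=\lfloor K\rfloor+1\le N$ and $\ell=\ln(j(j+1))$. Then $\gamma,\gamma_1,\gamma_j\le h$. In this proof, $p_t,r_t,\bar r_t,f_t$ denote the values of $p_t^j,r_t^j,\bar r_t,f_t$ at $y_t$. For a sequence $x=(x_t)$, put

$$G(x)=\sum_tw_t(q_t-x_t),\qquad V=\sum_tw_tc(q_t)\le(1+h)N\big(v(u)+|\hat a-u|\big).$$

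Since $c$ is affine and 1-Lipschitz, $\sum_tw_tc(x_t)\le V+|G(x)|$. We also use the following rule. If $G\le W+\kappa|G|$ with $W\ge0$ and $0\le\kappa<1$, then $G_+\le W/(1-\kappa)$.

*Step 1: the tilted prior.* Lemma B.2, the inequality $r_t\ge p_t+\gamma_jd(p_t)$, and (2) give

$$G(r)\le\frac K{2\gamma_j}+\gamma_j\sum_tw_t\big[c(p_t)+4hp_t(1-p_t)\big]\le\frac K{2\gamma_j}+(1+12h)\gamma_j\sum_tw_tc(p_t).$$

By (2), $c(p_t)\le c(r_t)/(1-2h)$. Moreover $(1+12h)/(1-2h)\le1+15h\le2$. The rule yields

$$G(r)_+\le\frac1{1-2h}\Big[\frac K{2\gamma_j}+(1+15h)\gamma_jV\Big].$$

*Step 2: the average over $j$.* The normalized prior mass of $j$ is at least $e^{-\ell}$. Lemma B.2 and (2) give $G(\bar r)-G(r)\le\ell/(2\gamma_1)+4\gamma_1\sum_tw_tc(\bar r_t)$. Hence

$$G(\bar r)_+\le\frac1{1-4h}\Big[G(r)_++\frac\ell{2\gamma_1}+4\gamma_1V\Big].$$

*Step 3: the sample weights.* Since $q_t^2\le q_t$, we have $g_t^2\le(1-2f_t)g_t+f_t(1-f_t)$. By the choice of $w_t$,

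$$g_t+\gamma g_t^2\le w_t(q_t-f_t)+\gamma f_t(1-f_t).$$

From $f_t\ge\bar r_t+\gamma d(\bar r_t)$, $|w_t-1|\le\gamma$ and (2),

$$w_t(\bar r_t-f_t)\le-\gamma d(\bar r_t)+2\gamma^2c(\bar r_t),\qquad f_t(1-f_t)\le\bar r_t(1-\bar r_t)+2\gamma c(\bar r_t).$$

Thus $g_t+\gamma g_t^2\le w_t(q_t-\bar r_t)+(1+4h)\gamma c(\bar r_t)$. Summing and using $1+4h\le(1+6h)w_t$ gives

$$\Sigma_u\le G(\bar r)+(1+6h)\gamma\big(V+|G(\bar r)|\big)\le(1+2h)G(\bar r)_++(1+6h)\gamma V.$$

*Step 4: collecting terms.* For $h\le\frac1{100}$,

$$\frac{(1+h)(1+2h)(1+15h)}{(1-2h)(1-4h)}\le e^{25h}\le1+30h.$$

Since $(1+30h)(\gamma_j+4\gamma_1+\gamma)\le8h$, the three steps combine to

$$\Sigma_u\le(1+30h)\Big[\frac K{2\gamma_j}+\frac\ell{2\gamma_1}+(\gamma_j+4\gamma_1+\gamma)Nv(u)\Big]+8hN|\hat a-u|.$$

By (3), the bracket is at most

$$\sigma\big(\sqrt K+\ell+\sqrt j+4+\sqrt{L+1}\big)+50(K+\ell)\le\sigma\big(2\sqrt K+\sqrt L+C\ln(2+K)\big)+CB.$$

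This is at most $C(\sigma\sqrt B+B)$. By the last part of (3), its product with $30h$ is at most $CB$. ∎

### B.3 Two Martingale Bounds

**Lemma B.4.** For fixed $u$ and $x>0$, with probability at least $1-e^{-x}$,

$$N\big(a-\alpha(\hat f_u)\big)\le\Sigma_u+\frac{\sigma x}{\sqrt{L+1}}+51x.$$

*Proof.* The policy $f_t$ depends only on earlier samples, so $g_t$ has conditional mean $a-\alpha(f_t)$. Let $\lambda=2\gamma/(1+2\gamma)$. The partial products of $(1-\lambda g_t)e^{\lambda(a-\alpha(f_t))}$ form a nonnegative supermartingale. By Markov's inequality, with probability at least $1-e^{-x}$,

$$\lambda N\big(a-\alpha(\hat f_u)\big)\le x-\sum_t\ln(1-\lambda g_t).$$

For $|g|\le1$, the power series gives $-\ln(1-\lambda g)\le\lambda g+\frac{\lambda^2g^2}{2(1-\lambda)}=\lambda(g+\gamma g^2)$. Divide by $\lambda$, and apply (3) to $1/\lambda=1+1/(2\gamma)$. ∎

**Lemma B.5.** Let $\bar X$ be the average of $N$ adapted $[0,1]$-valued variables $X_t$, and $\bar M$ the average of their conditional means $M_t$. For $0\le x\le x'\le1$,

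$$\Pr[\bar X\ge x',\ \bar M\le x]\le e^{-N(\vartheta(x')-\vartheta(x))^2}.$$

The same bound holds for $\Pr[\bar X\le x,\ \bar M\ge x']$.

*Proof.* For $z\ge0$, the partial products of $e^{zX_t}/(1+M_t(e^z-1))$ form a supermartingale. On the first event, the full product is at least $e^{Nzx'}(1+x(e^z-1))^{-N}$, by the AM–GM inequality. Markov's inequality, optimized over $z$, gives the bound $e^{-N\mathrm{kl}(x'\|x)}$. With $D=\vartheta(x')-\vartheta(x)$, Jensen's inequality gives

$$\mathrm{kl}(x'\|x)\ge-2\ln\big(\sqrt{xx'}+\sqrt{(1-x)(1-x')}\big)=-2\ln\cos D\ge D^2.$$

For the second claim, consider $1-X_t$. ∎

### B.4 Proof of Theorem 4.3

Let $\Delta=\sqrt{B/N}$. Since $N(\hat a-\hat b_u)=\sum_tg_t\le\Sigma_u$, Lemma B.3 gives

$$\hat a-\hat b_u\le C\big(\Delta\sqrt{v(u)}+\Delta^2\big)+\tfrac12|\hat a-u|.$$

By Lemma B.1, there is therefore a universal $C_0\ge1$ such that every level with $\vartheta(u)\le\vartheta(\hat a)-C_0\Delta$ is reached. Level $0$ is reached too, and the grid spacing in $\vartheta$ is at most $\Delta$. So on every sample,

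$$\vartheta(\hat u)\ge\vartheta(\hat a)-(C_0+1)\Delta.\tag{4}$$

Let $\mathcal U_0=\{u\in\mathcal U:|\vartheta(u)-\vartheta(a)|\le(C_0+3)\Delta\}$. This set is deterministic, and $1\le|\mathcal U_0|\le C\sqrt B$. Consider three events.

1. $|\vartheta(\hat a)-\vartheta(a)|\le2\Delta$. By Lemma B.5, this fails with probability at most $2e^{-4B}\le\delta/4$.
2. Every reached level with $\vartheta(u)\ge\vartheta(a)+2\Delta$ has $\alpha(\hat f_u)>a$. By Lemma B.5 with $X_t=f_t(y_t)$, this fails with probability at most $\sum_{i\ge0}e^{-(2\sqrt B+i)^2}\le2e^{-4B}\le\delta/4$.
3. Lemma B.4 holds for all $u\in\mathcal U_0$, with $x=L+\ln(2|\mathcal U_0|)$. This fails with probability at most $\delta/2$.

Suppose all three hold. If $\vartheta(\hat u)\ge\vartheta(a)+2\Delta$, the second event gives (1). Otherwise $\hat u\in\mathcal U_0$, by (4) and the first event. At $u=\hat u$, Lemma B.1 and $h\sqrt{v(u)}\le\Delta$ then give

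$$h|\hat a-u|\le C\Delta^2,\qquad\sigma\le\sqrt{Nv(a)/2}+C\sqrt B.$$

Also $x\le CB$. Since $B\le(2+K)(1+L)$, we have $x/\sqrt{L+1}\le\sqrt L+C\ln(2+K)$. Lemmas B.3 and B.4 now yield

$$N\big(a-\alpha(\hat f)\big)\le2\sigma\big(\sqrt K+\sqrt L+C\ln(2+K)\big)+CB.$$

Replacing $2\sigma$ by $\sqrt{2Nv(a)}$ costs another $CB$. This proves (1) for each fixed $\mathcal Q$.

The right side of (1) is a nonrandom continuous function on the compact set $\{\mathcal Q:\mathcal Q\ll\mathcal P\}$. Applying the result to its maximizer gives (1) for all $\mathcal Q$ at once. ∎

## Appendix C: Proofs for Minimax Optimality

### C.1 From Templates to Hard Problems

For a template, define

$$\zeta=\mathrm E_{X\sim\mu}\Big[\Big(\sum_y\mathrm{Var}_\mu\big(\mu(y\mid X,U)\,\big|\,X\big)\Big)^{1/2}\Big]\le1.$$

Let $I_1$ and $I_2$ be the sums of $\imath_1$ and $\imath_2$ over $N$ independent draws from $\nu$.

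**Lemma C.1.** For every template and integer $M\ge1$, there are a context law $\mathcal F$, d-policies $\pi_1,\dots,\pi_M$ and tasks $\mathcal D_1,\dots,\mathcal D_M$ with the following properties. Policy $\pi_i$ has accuracy $\mu(U=Y)$ on task $i$. For every learner, $\tau>0$ and real $x_1,x_2$, some task satisfies

$$\Pr[\alpha(\hat f)<b(\mu)+\tau]\ge e^{-x_2}\Big(1-\frac{e^{x_1}\zeta^2}{M\tau^2}-\Pr[I_1>x_1]-\Pr[I_2>x_2]\Big).$$

*Proof.* The contexts are the tuples $s=(x,u_1,\dots,u_M)$ of positive mass under $\mathcal F(s)=\mu(x)\prod_l\mu(u_l\mid x)$. Each has behaviors numbered by $[m]$. Set $\pi_i(s)=u_i$. In task $i$, the label has conditional law $\mu(y\mid x,u_i)$. Write $\mu_i$ for the resulting sample law and $\alpha_i$ for accuracy. Then $\alpha_i(\pi_i)=\mu(U=Y)$.

We first show that a policy $f$ can succeed on only a few tasks. Let $e_i(s,y)=\mu(y\mid x,u_i)-\mu(y\mid x)$. Given $x$, these vectors are independent and centered. For a nonempty set $J$ of tasks, with average vector $\bar e$,

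$$\frac1{|J|}\sum_{i\in J}\alpha_i(f)\le b(\mu)+\mathrm E_s\|\bar e(s,\cdot)\|_2\le b(\mu)+\frac\zeta{\sqrt{|J|}}.$$

Hence at most $\zeta^2/\tau^2$ tasks have $\alpha_i(f)\ge b(\mu)+\tau$.

Let $\Omega_i$ be the event $\alpha_i(\hat f)\ge b(\mu)+\tau$. Define sample laws

$$\nu_i(s,y)=\nu(x,u_i,y)\prod_{l\ne i}\mu(u_l\mid x),\qquad\nu_0(s,y)=\nu(x,y)\prod_l\mu(u_l\mid x).$$

The counting bound gives an $i$ with $\nu_0^N(\Omega_i)\le\zeta^2/(M\tau^2)$. Under $\nu_i^N$, the log-likelihood ratios of $\nu_i^N$ against $\nu_0^N$ and $\mu_i^N$ are distributed as $I_1$ and $I_2$. Therefore

$$\nu_i^N(\Omega_i)\le e^{x_1}\nu_0^N(\Omega_i)+\Pr[I_1>x_1],$$

$$\mu_i^N(\Omega_i^c)\ge e^{-x_2}\big(\nu_i^N(\Omega_i^c)-\Pr[I_2>x_2]\big).$$

Combining these proves the claim. Independent randomness of the learner does not change the likelihood ratios. ∎

Below we take $M=\lfloor e^K\rfloor$, and let $\mathcal P$ be the law of $\pi_i$ for a uniform $i$. The point mass at any $\pi_i$ then has divergence at most $K$ from $\mathcal P$.

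### C.2 Proof of Theorem 5.1

*Achievability.* Suppose $\mathcal Q$ has accuracy $a'\ge a$ and divergence at most $K$. Put $\eta=\sqrt{2/N}\,(\sqrt K+\sqrt L+C\ln(2+K))$. Since $\sqrt{v(a')}\le\sqrt{v(a)}+\sqrt{a'-a}$,

$$a'-\eta\sqrt{v(a')}\ge a-\eta\sqrt{v(a)}-\eta^2/4.$$

Theorem 4.3 thus gives $a-A_m\le\eta\sqrt{v(a)}+O((K+L)/N)$. Under the hypotheses, this has the claimed asymptotics.

*Converse.* We use the following consequence of Taylor's theorem. If two laws satisfy $\mu'/\nu'=1+W$ with $\sup|W|\to0$, then $\mathrm E_{\nu'}W=0$ and

$$\mathrm E_{\nu'}\ln\frac{\nu'}{\mu'}=\big(\tfrac12+o(1)\big)\mathrm E_{\nu'}W^2,\qquad\mathrm E_{\nu'}\ln^2\frac{\nu'}{\mu'}=(1+o(1))\,\mathrm E_{\nu'}W^2.\tag{5}$$

Passing to subsequences, assume that $L\to\infty$ or that $L$ is bounded. Set $L'=L$ in the first case and $L'=0$ in the second. Fix $\theta\in(0,1)$ and let

$$t_0=\theta\sqrt{\frac{2K}{Nv(a)}},\qquad t_1=t_0+\theta\sqrt{\frac{2L'}{Nv(a)}}.$$

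Both tend to $0$. By continuity, there is $b\in(0,a)$ with $b+t_1v(b)=a$. Then $b\sim a$ because $v(b)\le b$, and $v(b)\sim v(a)$ because $v$ is 1-Lipschitz. Consequently

$$a-b=(\theta+o(1))\sqrt{2v(a)/N}\,\big(\sqrt K+\sqrt L\big).$$

Let $X$ take values in $\{\lfloor1/b\rfloor,\lceil1/b\rceil\}$ with $\mathrm E[1/X]=b$. Eventually $X\le m$. Under a law $\omega_0$, let $U$ and $Y$ be independent and uniform on $[X]$ given $X$. Put

$$Z=\mathbf 1\{U=Y\}-1/X,\qquad\omega_t=(1+tZ)\,\omega_0.$$

Under $\omega_0$, the variable $Z$ has mean zero given $(X,U)$ and given $(X,Y)$, and $\mathrm EZ^2=v(b)$. So under $\omega_t$, each of $U$ and $Y$ remains uniform given $X$, and $\omega_t(U=Y)=b+tv(b)$.

Take the template $\mu=\omega_{t_1}$, $\nu=\omega_{t_0}$. It has $\mu(U=Y)=a$ and $b(\mu)=b$. Since $X$ is a positive integer,

$$\zeta=t_1\mathrm E\big[X^{-1}\sqrt{1-1/X}\big]\le\sqrt2\,t_1v(b)=\sqrt2\,(a-b).$$

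Moreover $\imath_1=\ln(\omega_{t_0}/\omega_0)$ and $\imath_2=\ln(\omega_{t_0}/\omega_{t_1})$. Apply (5) with $W=(t-t_0)Z/(1+t_0Z)$ for $t\in\{0,t_1\}$. It shows that $I_1$ has mean $(\theta^2+o(1))K$ and variance $O(K)$. Likewise $I_2$ has mean $(\theta^2+o(1))L'$ and variance $O(L')$, and it vanishes identically if $L'=0$.

Use Lemma C.1 with $x_1=\theta K$, $x_2=\theta L'$ and $\tau=(1-\theta)(a-b)$. The first subtracted term is $O(e^{-(1-\theta)K})$. The other two tend to zero by Chebyshev's inequality. So for every learner, on some task,

$$\Pr[\alpha(\hat f)<a-\theta(a-b)]\ge(1-o(1))e^{-\theta L'}>\delta.$$

Hence $a-A_m\ge\theta(a-b)$ eventually. Let $\theta\uparrow1$. ∎

### C.3 Proof of Theorem 5.3

*Achievability.* Fix $\mathcal F$ and $\mathcal P$, and write $\Phi=\Phi_m(a,K/N,L/N)$. Consider a game in which an adversary chooses $\xi=(\mathcal D,\mathcal Q,\Lambda)$, where $\Lambda$ is a law on $\mathcal A^N$ and

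$$\alpha_{\mathcal D}(\mathcal Q)\ge a,\qquad\mathrm{KL}[\mathcal Q\|\mathcal P]\le K,\qquad\mathrm{KL}[\Lambda\|\mu_{\mathcal D}^N]\le L.$$

If no such $\xi$ exists, there is nothing to prove. The learner receives a sample from $\Lambda$ and earns $\mathrm E_\Lambda\alpha_{\mathcal D}(\hat f)$.

Maps from $\mathcal A^N$ to stochastic policies form a compact convex subset of a Euclidean space, and the payoff is affine on this set. By the minimax theorem (Fan, 1953), the best worst-case payoff is attained, and equals the infimum over finitely supported laws of $\xi$ of the best average payoff. We show that this value is at least $\Phi$.

Let $\xi$ have such a law. Given $\xi$, independently draw $\pi\sim\mathcal Q$, $(y_1,\dots,y_N)\sim\Lambda$ and $y'\sim\mu_{\mathcal D}$. Let $s_t$ and $s'$ be the contexts of $y_t$ and $y'$. Let $T$ be independent and uniform on $[N]$, and set $J=(T,y_1,\dots,y_{T-1})$. Number the behaviors within each context, and define the template

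$$\mu=\mathrm{Law}\big((J,s'),\pi(s'),y'\big),\qquad\nu=\mathrm{Law}\big((J,s_T),\pi(s_T),y_T\big).$$

Then $\mu(U=Y)=\mathrm E\,\alpha_{\mathcal D}(\mathcal Q)\ge a$. By data processing and the chain rule,

$$\mathrm E_\nu\imath_2\le\mathrm{KL}\big[\mathrm{Law}(\xi,\pi,J,y_T)\,\|\,\mathrm{Law}(\xi,\pi,J,y')\big]=\frac1N\mathrm E\,\mathrm{KL}[\Lambda\|\mu_{\mathcal D}^N]\le\frac LN.$$

The context $s'$ has law $\mathcal F$ independently of $(\xi,\pi,J)$. Hence the $\mu$-law of $U$ given $X=(J,s)$ is the law of $\pi(s)$ given $J$. Data processing and the chain rule now give

$$\mathrm E_\nu\imath_1\le I(\pi;y_T\mid J)=\frac{I(\pi;y_1,\dots,y_N)}N\le\frac{I(\pi;\xi)}N\le\frac{\mathrm E\,\mathrm{KL}[\mathcal Q\|\mathcal P]}N\le\frac KN.$$

So the template is feasible and $b(\mu)\ge\Phi$. For each $t$, consider the d-policy that answers context $s$ with a most likely label under $\mu$ given $X=((t,y_1,\dots,y_{t-1}),s)$. The learner that averages these $N$ policies has average payoff exactly $b(\mu)$.

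It follows that one learner earns at least $\Phi$ against every $\xi$. Suppose that for some admissible $(\mathcal D,\mathcal Q)$, the event $\alpha(\hat f)<\Phi$ had probability above $\delta$. Condition $\mu_{\mathcal D}^N$ on this event to obtain $\Lambda$. Its divergence is below $L$ and its payoff is below $\Phi$, a contradiction.

*Converse.* Write $\Phi=\Phi_m(a,R,E)$ and fix $\epsilon\in(0,1)$. Choose a feasible template with $b(\mu)\le\Phi+\epsilon$. Mix both laws, with weight $\epsilon$, with a new value of $X$ on which $U=Y=1$. The resulting template satisfies

$$\mu(U=Y)\ge a,\qquad b(\mu)\le\Phi+2\epsilon,\qquad\mathrm E_\nu\imath_1\le(1-\epsilon)R,\qquad\mathrm E_\nu\imath_2\le(1-\epsilon)E.$$

Apply Lemma C.1 with $\tau=\epsilon$, $x_1=(1-\frac\epsilon2)RN$ and $x_2=(1-\frac\epsilon2)EN$. By the law of large numbers, every learner has accuracy below $\Phi+3\epsilon$ on some task with probability at least $(1-o(1))e^{-x_2}$. For large $N$ this exceeds $e^{-EN}$. Let $\epsilon\downarrow0$. ∎

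### C.4 Proof of Corollary 5.4

Let $r=n/N$, $R=r\ln2$, $E=L/N$ and $z^*=\max\{z:\mathrm{kl}(r\|z)\le E\}$. By Theorem 5.3, whose guarantee is attained in the proof above, it suffices to show that $\Phi_2(1,R,E)=1-z^*/2$.

Let $X\in\{1,2\}$, and let $U=Y$ be uniform on $[X]$. Setting $\mu(X=2)=z^*$ and $\nu(X=2)=r$ gives a feasible template with $b(\mu)=1-z^*/2$.

Conversely, a feasible template has $U=Y$ under both laws, so $\imath_1=-\ln\mu(Y\mid X)$. Put $p=\min_y\mu(y\mid X)$ and $z=2\mathrm E_\mu p=2(1-b(\mu))$. For $\rho\ge0$, Donsker–Varadhan and convexity in $p\in[0,\frac12]$ give

$$e^{-E-\rho R}\le\mathrm E_\mu e^{-\rho\imath_1}=\mathrm E_\mu\big[p^{1+\rho}+(1-p)^{1+\rho}\big]\le1-z+z2^{-\rho}.$$

If $z>r$, optimizing over $\rho$ yields $\mathrm{kl}(r\|z)\le E$. In either case $z\le z^*$. ∎

## Appendix D: Proof of the Separations

*Part 1.* Take $n$ equally likely contexts with behaviors $0$ and $1$. With probability $\epsilon$, let $\mathcal D$ return the all-zero policy $\pi_0$. Otherwise let it choose $1$ with probability $1-\epsilon$, independently in each context.

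Each label is $1$ with probability $(1-\epsilon)^2$. Hence $\alpha(\mathcal D)\ge(1-\epsilon)^4\ge1-4\epsilon$ and $\alpha(\pi_0)\le2\epsilon$. Under $\mathcal P=\mathcal D$, the policy $\pi_0$ has mass at least $\epsilon$, and every other policy has mass at most $(1-\epsilon)^n$. For large $n$, all other penalties exceed $\mathrm{reg}(\pi_0)+1$. So $\pi_{\mathrm{SRM}}=\pi_0$ on every sample.

*Part 2.* Fix $\theta\in(0,1)$, and put

$$t=\theta\sqrt{\frac L{N(1-a)}},\qquad z=\frac{2(1-a)}{1-t}.$$

Eventually $z<1$. Let $\pi_+$ and $\pi_-$ agree and be correct on contexts of total mass $1-z$. On the remaining contexts, exactly one of them is correct. In task $\pm$, it is $\pi_\pm$ with probability $(1+t)/2$. The better policy has accuracy $a$, and the other falls short by

$$zt=(2\theta+o(1))\sqrt{2v(a)L/N}.$$

Let $\nu$ be the law with the same contexts under which the two policies are equally likely to be correct. Under $\nu^N$ the rule returns one of them, say $\pi_-$, with probability at least $\frac12$. By (5), the log-likelihood ratio of $\nu^N$ against task $+$ has $\nu^N$-mean $(\theta^2+o(1))L$ and variance $O(L)$.

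Chebyshev's inequality and the change of measure in Lemma C.1 show that on task $+$, the rule returns $\pi_-$ with probability at least $(\frac12-o(1))e^{-\theta L}>\delta$. Letting $\theta\uparrow1$ sufficiently slowly completes the proof. ∎
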